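\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\begin{document}

\title{Losses First: Nash Welfare Gives EF1 and Pareto Optimal Allocations in Three Domains of Mixed Manna}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Losses First: Nash Welfare for Mixed Manna}
\institute{}
\maketitle

\begin{abstract}
Maximizing the Nash welfare gives EF1 and PO allocations of indivisible goods with additive utilities. Aleksandrov and Walsh showed that this fails for mixed manna, using an example in which the largest product comes from two negative utilities. We ask whether negative factors are the only obstacle, and prove that they are. With additive utilities of arbitrary signs, if some allocation gives every agent a non-negative utility, then maximizing the Nash welfare over such allocations (with the usual treatment of zeros) is EF1 and PO. In particular, EF1 and PO are compatible as soon as \emph{one} agent values the set of all items non-negatively. When losses cannot be avoided, we minimize their sum first. With suitable scaling and tie-breaking, this gives EF1 and PO allocations in two more additive domains: the agents agree up to scaling on the pure bads (i.e.\ the items that everyone dislikes), or there are at most $n+1$ pure bads for $n$ agents. In both, the utilities for all other items are unrestricted. PO cannot be replaced by fractional PO in any of the three domains. These are existence results, and our rule is NP-hard to compute.
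\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{mixed manna} is a set of items for which agents may have positive, zero or negative utilities. An estate with assets and debts is one example, and a list of pleasant and unpleasant duties is another. We suppose that the items are indivisible and must all be allocated. Two standard requirements are then EF1 (i.e.\ any envy disappears once a suitable item is removed) and PO (i.e.\ nobody can be made better off without making someone worse off).

For goods with additive utilities, one rule meets both requirements: maximize the Nash welfare, which is the product of the utilities \cite{ckmpsw}. Aleksandrov and Walsh \cite{aw19} examined this rule for mixed manna. They showed that a maximizer of the product can violate both EF1 and PO, and that the same is true of the product of disutilities. They then turned to tertiary and identical utilities.

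Their counterexample to the Nash rule has a particular feature. The product is large because both agents have negative utilities, so each of them would rather receive nothing. Nash's bargaining solution \cite{nash} excludes such outcomes, since it compares only the individually rational ones. This suggests a question that we have not found in the literature.

\begin{quote}
\emph{Is the Nash rule fair for indivisible mixed manna if it chooses only among the allocations in which no utility is negative?}
\end{quote}

The answer does not follow from the case of goods. A bundle of positive utility may contain large goods and large bads that almost cancel. The proof for goods moves one item from the envied agent to the envious one, and here every such move may make one of the two utilities negative. Nevertheless, we prove that the answer is yes.

A second question is what to do when some agent must suffer a loss. We propose to minimize the total loss, and only then to maximize the Nash welfare of the agents who gain. If the agents agree on the pure bads, then maximizing the disutility Nash welfare, as considered in \cite{aw19}, is a tie-breaker that makes this rule EF1.

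\section{Our results}\label{sec:results}

We call the allocations selected by this rule \emph{loss-first Nash} (LFN) allocations. The results hold for any number $n$ of agents. Utilities are additive, except in the last entry.

\begin{itemize}
\item \emph{General utilities}: Every LFN allocation is PO, and every agent with non-negative utility in it is EF1 towards all others (Theorem~\ref{thm:general}). Hence, if an individually rational allocation exists, then there is one that is also EF1 and PO (Corollary~\ref{cor:ir}). This holds whenever some agent values the whole manna non-negatively (Corollary~\ref{cor:one}).

\item \emph{Identical pure bads}: If the agents agree on the pure bads up to scaling, then an EF1 and PO allocation exists, whatever their utilities for the other items (Theorem~\ref{thm:identical} and Corollary~\ref{cor:scaled}).

\item \emph{Few pure bads}: If there are at most $n+1$ pure bads, then an EF1 and PO allocation exists, with no further condition on the utilities or on the number of items (Theorem~\ref{thm:few}).

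\item \emph{Submodular utilities}: If an individually rational allocation exists, then every LFN allocation is PO and marginally EF1. Monotonicity is not needed (Theorem~\ref{thm:sub}).
\end{itemize}

Even for problems that lie in all three additive domains, we cannot strengthen PO to fractional PO (Example~\ref{exp:fpo}), nor also require EF1 on the goods and on the bads separately (Example~\ref{exp:parts}).

\section{Related work}\label{sec:work}

With additive utilities, EF1 and PO allocations exist for goods \cite{ckmpsw} and for bads \cite{mahara}. For mixed manna, Aziz et al.\ \cite{aciw} proved existence for two agents. The case of three or more agents is Open Question~2 in the survey \cite{survey}, and was still listed as open in 2026 \cite{bobw,teh}. We do not settle it in full. Existence is known for identical, absolute identical and ternary utilities \cite{aw19,aw20}, for identical pure bads when the agents who like an item all value it equally \cite{lmm}, for one type of goods and one type of bads \cite{ddi}, and for certain lexicographic problems \cite{hmw}. All of these results restrict the utilities for the goods, which ours do not. Corollary~\ref{cor:scaled} alone covers all of these domains except the lexicographic one. In their narrower domains, \cite{aw19,aw20,ddi,lmm} also obtain EFX and polynomial time, which we do not claim.

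For unrestricted additive mixed manna, PO has been combined with fairness properties other than EF1. These include proportionality up to one item \cite{ams}, envy-freeness after reallocating $n-1$ items \cite{bhss}, and introspective EF1 \cite{bv}. Much of the literature obtains efficiency from market prices or from a weighted sum of utilities (e.g.\ \cite{bkv,mahara}). Mackenzie and Suzuki \cite[Theorem~4.3]{ms} showed that EF1 and fractional PO are incompatible for mixed manna, which limits such methods. Example~\ref{exp:fpo} confirms that their obstruction is present inside our domains.

The closest result in spirit concerns divisible items. Bogomolnaia et al.\ \cite{bmsy} showed that, when positive utilities are feasible, the competitive divisions of a mixed manna maximize the product of utilities among the divisions with positive utilities. Corollary~\ref{cor:ir} is an indivisible counterpart.

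Our proofs use several existing ideas. The transfer argument, the treatment of zero utilities and marginal EF1 are from \cite{ckmpsw}. Removing the owner's favourite item, so that one item serves all envious agents, comes from the analysis of goods by Conitzer et al.\ \cite{cfsv}. Packing bads together with goods was used by Aziz et al.\ \cite{alms} and by Teh \cite{teh} for fairness guarantees without PO. They pack the items before allocating them. We form packages only in the analysis of an optimal allocation, so no efficiency is lost. Lemma~\ref{lem:tree} uses the known link between the efficiency of an assignment of bads and the product of its costs (see e.g.\ \cite{teh2}).

\section{Model}\label{sec:model}

We follow the notation of \cite{aw19}. The set of agents is $[n]$ and the set of items is $[m]$. Agent $a$ has utility $u_a(o)\in\mathbb{R}$ for item $o$. Except in Section~\ref{sec:sub}, utilities are additive, so $u_a(S)=\sum_{o\in S}u_a(o)$. An \emph{allocation} $A=(A_1,\ldots,A_n)$ is a partition of $[m]$ into possibly empty bundles.

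An item $o$ is a \emph{pure bad} if $u_a(o)<0$ for every $a\in[n]$. In this case, $c_a(o)=-u_a(o)$ is its \emph{cost} to $a$. The set of pure bads is $[m]^-$ and their number is $m^-$. The agents may disagree on the sign of any other item. The pure bads are \emph{identical} if $c_a(o)$ does not depend on $a$. To \emph{scale} a problem is to multiply each $u_a$ by some $w_a>0$.

\section{Axiomatic properties}\label{sec:prel}

\subsection{Envy-freeness}

We use the version of EF1 for mixed manna from \cite{aciw}.

\begin{definition}[EF1]
In an allocation $A$, agent $a$ is \emph{EF1 towards} agent $b$ if $u_a(A_a)\geq u_a(A_b)$, or $u_a(A_a\setminus\{o\})\geq u_a(A_b\setminus\{o\})$ for some $o\in A_a\cup A_b$. The allocation is \emph{EF1} if this holds for all $a,b\in[n]$.
\end{definition}

\subsection{Pareto optimality and individual rationality}

\begin{definition}[PO]
An allocation is \emph{Pareto optimal (PO)} if no allocation gives every agent at least as much utility and some agent strictly more. It is \emph{fractionally PO} if this remains true when the other allocation may split items.
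\end{definition}

\begin{definition}[IR]
An allocation $A$ is \emph{individually rational (IR)} if $u_a(A_a)\geq 0$ for every $a\in[n]$.
\end{definition}

Scaling does not affect any of the above properties.

\subsection{Welfare optimality}

The \emph{loss} of agent $a$ in $A$ is $\ell_a(A)=\max\{0,-u_a(A_a)\}$. We write $\ell_a$ when the allocation is clear. Let $L(A)=\sum_{a}\ell_a(A)$ be the total loss, and let $N(A)=\{a\mid u_a(A_a)>0\}$. Empty products equal $1$.

\begin{definition}[LFN]
An allocation $A$ is \emph{loss-first Nash (LFN)} if it lexicographically maximizes, over all allocations, the triple
\[
\Big(-L(A),\ \ |N(A)|,\ \prod_{a\in N(A)}u_a(A_a)\Big).
\]
\end{definition}

Every problem has an LFN allocation. If an IR allocation exists, then the first entry just restricts the choice to IR allocations, and the other two are the maximum Nash welfare rule of \cite{ckmpsw}. In particular, LFN coincides with that rule for goods, and is therefore NP-hard to compute.

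\section{General additive utilities}\label{sec:gen}

We first illustrate why moving one item at a time is not enough.

\begin{example}\label{exp:single}
Consider the allocation $A=(\{1\},\{2,3,4\})$ in the following problem.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
agent & good 1 & good 2 & good 3 & pure bad 4\\ \hline
1 & $1$ & $5$ & $5$ & $-2$\\
2 & $1$ & $3$ & $3$ & $-4$\\ \hline
\end{tabular}
\end{center}
The utilities are $(1,2)$. Agent 1 values $A_2$ at $3$ or more after any one item is removed, so $A$ is not EF1. Moving any single item leaves some agent with non-positive utility. Moving the package $\{3,4\}$, however, gives utilities $(4,3)$.
\end{example}

\subsection{A rule for EF1 and PO}

We bound what can be gained by moving a package. Given an allocation $A$, distinct agents $a,b$ and $S\subseteq A_b$, let
\[
x(S)=u_a(A_a\cup S)-u_a(A_a),\qquad y(S)=u_b(A_b)-u_b(A_b\setminus S).
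\]
With additive utilities, $x(S)=u_a(S)$ and $y(S)=u_b(S)$. The next lemma does not need additivity.

\begin{lemma}\label{lem:move}
Every LFN allocation $A$ is PO. Moreover, if $a\neq b$, $u_a(A_a)\geq 0$ and $S\subseteq A_b$, then:
\begin{enumerate}
\item[(i)] if $y(S)\leq 0$, then $x(S)\leq 0$;
\item[(ii)] if $0\leq y(S)<u_b(A_b)$, then $\displaystyle x(S)\leq u_a(A_a)\cdot\frac{y(S)}{u_b(A_b)-y(S)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $B$ is a Pareto improvement of $A$. Then $L(B)\leq L(A)$ and $N(B)\supseteq N(A)$. Both are equalities because $A$ is LFN. Hence, an agent who is strictly better off in $B$ belongs to $N(A)$, and the product is strictly larger in $B$. This is a contradiction, so $A$ is PO. Part (i) follows, since otherwise moving $S$ to $a$ would be a Pareto improvement.

In part (ii), the right-hand side is non-negative, so we may assume $x(S)>0$. Move $S$ to $a$. Both agents have non-negative utilities before the move and positive utilities after it, so $L$ does not change. As $|N|$ cannot increase, we have $u_a(A_a)>0$, and $N$ does not change either. The product cannot increase, and so
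\[
\big(u_a(A_a)+x(S)\big)\big(u_b(A_b)-y(S)\big)\leq u_a(A_a)\,u_b(A_b).
\]
Rearranging gives the claim.\qed
\end{proof}

The main step is to set aside the owner's favourite item, and to cut the rest of her bundle into packages that she values between zero and that item.

\begin{theorem}\label{thm:general}
With general additive utilities, every LFN allocation $A$ is PO and satisfies the following for all distinct agents $a$ and $b$.
\begin{enumerate}
\item[(i)] If $u_a(A_a)\geq 0$, then $a$ is EF1 towards $b$. More precisely, $a$ does not envy $b$ if $u_b(A_b)\leq 0$. Otherwise, $u_a(A_a)\geq u_a(A_b\setminus\{o\})$ for any item $o$ that maximizes $u_b$ in $A_b$.
\item[(ii)] If $u_a(A_a)<0$, then $u_a(A_b)\leq-\ell_b$.
\end{enumerate}
\end{theorem}

\begin{proof}
PO holds by Lemma~\ref{lem:move}.

\emph{Part (i)}: If $u_b(A_b)\leq 0$, then Lemma~\ref{lem:move}(i) gives $u_a(A_b)\leq 0\leq u_a(A_a)$. So let $u_b(A_b)>0$, and let $o$ maximize $u_b$ in $A_b$. Put
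\[
\mu=u_b(o)>0,\qquad R=A_b\setminus\{o\},\qquad \rho=u_b(R)=u_b(A_b)-\mu .
\]
If $\rho\leq 0$, then Lemma~\ref{lem:move}(i) gives $u_a(R)\leq 0\leq u_a(A_a)$.

Suppose that $\rho>0$. We partition $R$ into packages $S_1,\ldots,S_k$ with $0\leq u_b(S_t)\leq\mu$ for each $t$. Start with $S_1=\{o'\in R\mid u_b(o')<0\}$, which may be empty. While $u_b(S_1)<0$, add another item of $R$ to $S_1$. This stops because $\rho>0$. At the end $u_b(S_1)\leq\mu$, because no item is worth more than $\mu$ to $b$. Each remaining item of $R$ forms a package by itself.

For each $t$, we have $u_b(A_b)-u_b(S_t)\geq u_b(A_b)-\mu=\rho>0$. Lemma~\ref{lem:move}(ii) therefore gives $u_a(S_t)\leq u_a(A_a)\,u_b(S_t)/\rho$. Summing over the packages,
\[
u_a(R)\leq\frac{u_a(A_a)}{\rho}\sum_{t=1}^k u_b(S_t)=u_a(A_a).
\]

\emph{Part (ii)}: Suppose that $\ell_a>0$ and $u_a(A_b)>-\ell_b$. Move all of $A_b$ to $a$. The loss of $b$ becomes $0$, and the loss of $a$ becomes
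\[
\max\{0,\ \ell_a-u_a(A_b)\}<\ell_a+\ell_b .
\]
This contradicts the minimality of $L(A)$.\qed
\end{proof}

If an IR allocation exists, then the minimum total loss is zero, and part (i) applies to every agent. This answers our first question.

\begin{corollary}\label{cor:ir}
With general additive utilities, if an IR allocation exists, then every LFN allocation is IR, EF1 and PO.
\end{corollary}

The IR allocation in the hypothesis can be as unfair as we like. For instance, it may give all items to one agent.

\begin{corollary}\label{cor:one}
With general additive utilities, if $u_a([m])\geq 0$ for at least one agent $a$, then an IR, EF1 and PO allocation exists.
\end{corollary}

This includes every problem with the common normalization $u_a([m])=1$, however many bads it contains.

\subsection{Limits of the guarantee}

Each of the next two problems has an IR allocation, identical pure bads and at most $n$ pure bads. They thus limit Corollary~\ref{cor:ir} as well as Theorems~\ref{thm:identical} and~\ref{thm:few}. The first shows the incompatibility found in \cite{ms}.

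\begin{example}\label{exp:fpo}
In the following problem, every agent values $[m]$ positively, but no allocation is EF1 and fractionally PO.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
agent & good 1 & good 2 & good 3 & pure bad 4\\ \hline
1 & $3$ & $3$ & $8$ & $-10$\\
2 & $2$ & $2$ & $9$ & $-10$\\
3 & $2$ & $2$ & $8$ & $-10$\\ \hline
\end{tabular}
\end{center}
It is standard that a fractionally PO allocation has weights $w_a>0$ such that each item $o$ goes to an agent maximizing $w_au_a(o)$ (see e.g.\ \cite[Proposition~2.5]{ms}). The holder $h$ of the bad then has minimum weight, so she can hold a good only if nobody values it more. Thus, $h$ holds at most goods 1 and 2 if $h=1$, at most good 3 if $h=2$, and no good if $h=3$.

In each case her utility is negative, while the other bundles contain only goods. So EF1 requires that she envies nobody after dropping the bad. Goods 1 and 2 together are worth less than good 3 to every agent, which forces $h=2$ and $A_2=\{3,4\}$. Now $8w_3\leq 9w_2$, and so $2w_3<3w_2\leq 3w_1$. Goods 1 and 2 therefore go to agent 1. Agent 3 gets nothing and is not EF1 towards agent 1.
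\end{example}

The second concerns the fairness by parts of \cite{aw19}. An allocation is EF1$^3$ if it is EF1 for all items, for the goods alone and for the bads alone. Its compatibility with PO was asked about in \cite{aw20}.

\begin{example}\label{exp:parts}
Take two agents, two goods and two pure bads. Each good is worth $4$ to agent 1 and $1$ to agent 2. Each bad costs $2$ to both. An EF1$^3$ allocation must give one good and one bad to each agent, with utilities $(2,-1)$. Giving everything to agent 1 yields $(4,0)$. Hence, no allocation is EF1$^3$ and PO.
\end{example}

\section{Identical pure bads}\label{sec:ident}

We now drop the assumption that an IR allocation exists. By Theorem~\ref{thm:general}(i), only the agents with a loss can violate EF1 in an LFN allocation $A$. By Theorem~\ref{thm:general}(ii), such an agent $a$ is EF1 towards $b$ if she holds a pure bad $o$ with
\begin{equation}\label{eq:test}
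\ell_a-c_a(o)\leq\ell_b .
\end{equation}
Indeed, we then have $u_a(A_a\setminus\{o\})\geq-\ell_b\geq u_a(A_b)$. It remains to even out the losses.

Note that, in a PO allocation, every item that its holder values negatively is a pure bad. Otherwise, we could move it to an agent who values it non-negatively. Consequently,
\begin{equation}\label{eq:loss}
\ell_a\leq\sum_{o\in A_a\cap[m]^-}c_a(o).
\end{equation}
The following lemma lets us move pure bads without leaving the set of LFN allocations. It holds for general additive utilities.

\begin{lemma}\label{lem:hand}
Let $A$ be LFN, let $a\neq b$, and let $o\in A_a$ be a pure bad with $c_b(o)\leq c_a(o)\leq\ell_a$. Then moving $o$ to $b$ gives an LFN allocation, in which the losses of $a$ and $b$ are $\ell_a-c_a(o)$ and $\ell_b+c_a(o)$.
\end{lemma}

\begin{proof}
The loss of $a$ falls by exactly $c_a(o)$, and her utility stays non-positive. The loss of $b$ rises by at most $c_b(o)\leq c_a(o)$, and by strictly less than $c_b(o)$ if $u_b(A_b)>0$. Since $L(A)$ is minimum, it rises by exactly $c_a(o)$, and $u_b(A_b)\leq 0$. Thus, $L$ is unchanged and neither agent has positive utility before or after the move. The whole triple is therefore unchanged.\qed
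\end{proof}

Let $K(A)=\{a\mid u_a(A_a)<0\}$. We say that an LFN allocation is \emph{balanced} if, among the LFN allocations, it lexicographically maximizes
\[
\Big(|K(A)|,\ \prod_{a\in K(A)}\ell_a(A)\Big).
\]
In other words, we break ties by maximizing the disutility Nash welfare.

\begin{theorem}\label{thm:identical}
With additive utilities and identical pure bads, every balanced LFN allocation is EF1 and PO. Moreover, an agent with negative utility envies nobody after dropping any one of her pure bads.
\end{theorem}

\begin{proof}
Let $A$ be a balanced LFN allocation and let $\ell_a>0$. By (\ref{eq:loss}), agent $a$ holds a pure bad. Let $o$ be any of her pure bads, and let $c$ be its common cost. By Theorem~\ref{thm:general}, it suffices to prove (\ref{eq:test}) for every $b\neq a$.

Suppose that $\ell_a-c>\ell_b$. By Lemma~\ref{lem:hand}, moving $o$ to $b$ gives an LFN allocation in which the two losses are $\ell_a-c>0$ and $\ell_b+c>0$. If $\ell_b=0$, then $|K|$ increases. If $\ell_b>0$, then $K$ is unchanged and the product of losses increases, because
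\[
(\ell_a-c)(\ell_b+c)=\ell_a\ell_b+c\,(\ell_a-c-\ell_b)>\ell_a\ell_b .
\]
In either case, $A$ is not balanced.\qed
\end{proof}

\begin{corollary}\label{cor:scaled}
With additive utilities, if some scaling makes the pure bads identical, then an EF1 and PO allocation exists.
\end{corollary}

For example, the cost of a task may be its duration multiplied by an agent's personal cost of time. The corollary also applies whenever the pure bads are copies of one item.

\section{Few pure bads}\label{sec:few}

We next allow arbitrary costs, but suppose that $m^-\leq n+1$. Lemma~\ref{lem:hand} lets us pass a bad only to an agent who finds it no more costly. We therefore scale the problem so that the agents of minimum cost are well spread over the bads.

Let $V$ consist of the pure bads and $n+1-m^-$ \emph{fake} elements. The fake elements are only for bookkeeping and are never allocated.

\begin{lemma}\label{lem:tree}
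If $m^-\leq n+1$, then there are a scaling and a tree $T$ on $V$, whose $n$ edges are labelled by the $n$ agents, with the following property. If a pure bad $o$ is an endpoint of the edge of agent $a$, then the scaled costs satisfy $c_a(o)\leq c_b(o)$ for all $b\in[n]$.
\end{lemma}

\begin{proof}
Put $c_a(v)=1$ for each fake $v$. Consider the transportation problem
\[
\min\sum_{a,v}z_{av}\ln c_a(v)\quad\text{s.t.}\quad
\sum_{v\in V}z_{av}=n+1\ \ \forall a,\quad
\sum_{a\in[n]}z_{av}=n\ \ \forall v,\quad z\geq 0 .
\]
It is bounded, and $z\equiv 1$ is feasible. Let $z$ be an optimal extreme point. Its support is a bipartite graph on $[n]\cup V$ without isolated vertices. The graph is a forest, since we could perturb $z$ in both directions along a cycle.

A component with $i$ agents and $j$ elements of $V$ satisfies $i(n+1)=jn$. As $n$ and $n+1$ are coprime, $i=n$ and $j=n+1$. Thus, the support is a spanning tree with $2n$ edges. Every agent has degree at least two because $z_{av}\leq n$. Hence, every agent has degree exactly two. Replacing each agent by an edge between her two neighbours gives a tree $T$ on $V$.

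By linear programming duality, there are reals $\alpha_a$ and $\beta_v$ with $\alpha_a+\beta_v\leq\ln c_a(v)$ for all $a$ and $v$, and with equality whenever $z_{av}>0$. Take $w_a=e^{-\alpha_a}$. Then $w_ac_a(v)\geq e^{\beta_v}$, with equality if $v$ is an endpoint of the edge of $a$.\qed
\end{proof}

From now on, we work with the scaled utilities and identify each agent with her edge. An element of $V$ is \emph{placed} in an allocation if it is held by an agent of whom it is an endpoint. In particular, fake elements are never placed.

An agent $a$ is \emph{heavy} if $\ell_a>0$ and $\ell_a>c_a(o)$ for every pure bad $o$ that she holds. In an LFN allocation, a heavy agent holds at least two pure bads by (\ref{eq:loss}). An agent who is not heavy is EF1 towards everyone, either by Theorem~\ref{thm:general}(i) or by (\ref{eq:test}).

Algorithm~\ref{alg:few} starts from an LFN allocation, uses the tree to name owners for the bads, and lets heavy agents return bads to their owners.

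\begin{algorithm}
\caption{\textsc{Nash-Return}, for problems with $m^-\leq n+1$}\label{alg:few}
\begin{algorithmic}[1]
\State scale the utilities and compute $T$ as in Lemma~\ref{lem:tree}
\State $A\gets$ an LFN allocation with as many placed bads as possible
\If{some $v\in V$ is not placed in $A$} \Comment{Case 1}
\State each agent owns her endpoint farther from $v$, and $v$ has no owner
\Else \Comment{Case 2}
\State $\forall a$: $d_a\gets\min\{c_a(o)\mid o\text{ is an endpoint of }a\}-u_a(A_a\setminus[m]^-)$
\State pick an agent $r$ with minimum $d_r$
\State $r$ owns both her endpoints, and each $a\neq r$ owns her endpoint farther from $r$
\EndIf
\While{a heavy agent holds a pure bad that another agent owns}
\State move this bad to its owner
\EndWhile
\State \Return the resulting allocation $B$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:few}
With additive utilities and at most $n+1$ pure bads, \textsc{Nash-Return} returns an EF1 and PO allocation.
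\end{theorem}

\begin{proof}
\emph{Step 1. The allocation $B$ is LFN}: As $T$ is a tree, each element of $V$ has exactly one owner, except for $v$ in Case~1. A bad that reaches its owner never moves again, so the loop terminates. In each move, the loss of the sender exceeds her cost for the bad, and the owner's cost is no larger by Lemma~\ref{lem:tree}. By Lemma~\ref{lem:hand}, the allocation remains LFN. Hence, $B$ is PO, and only heavy agents can violate EF1 in it.

\emph{Step 2. The pure bads of a heavy agent in $B$ are exactly her two endpoints}: A moved bad is placed after its move. So $B$, like $A$, has as many placed bads as any LFN allocation. Suppose that a heavy agent holds a pure bad $o$ that is not one of her endpoints. By Lemmas~\ref{lem:hand} and~\ref{lem:tree}, we can move $o$ to any agent with endpoint $o$ and obtain an LFN allocation with more placed bads. This is a contradiction. The claim follows because a heavy agent holds at least two pure bads.

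\emph{Step 3. EF1 in Case 1}: The element $v$ has no owner and is never moved, so it is not placed in $B$. By Step~2, both endpoints of a heavy agent are placed, and so both have owners. Since the loop has stopped, she owns both. But each agent owns only one element. Hence, nobody is heavy and $B$ is EF1.

\emph{Step 4. EF1 in Case 2}: Here $m^-=n+1$, and all pure bads are placed in $A$ and therefore in $B$. As in Step~3, a heavy agent owns both of her endpoints, so only $r$ can be heavy. If she is not, then we are done. Suppose that she is.

The loop moves only pure bads, so $B_a\setminus[m]^-=A_a\setminus[m]^-$ for each $a$. Let $o_a$ be an endpoint of $a$ of larger cost to her. By the definition of $d_a$,
\begin{align}
-u_a(B_a)&=c_a(o_a)+d_a &&\text{if $a$ holds both of her endpoints,}\label{eq:two}\\
-u_a(B_a)&\geq d_a &&\text{if $a$ holds exactly one of them.}\label{eq:one}
\end{align}
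As $r$ is heavy, (\ref{eq:two}) gives $d_r=\ell_r(B)-c_r(o_r)>0$. By the choice of $r$, we have $d_a\geq d_r>0$ for every $a$. It follows from (\ref{eq:two}) that any agent who holds both of her endpoints is heavy. So each agent other than $r$ holds at most one pure bad. These $n-1$ agents hold $n-1$ pure bads in total, so each holds exactly one. By (\ref{eq:one}), for every $b\neq r$,
\[
\ell_r(B)-c_r(o_r)=d_r\leq d_b\leq\ell_b(B).
\]
This is condition (\ref{eq:test}), so $r$ is EF1 towards everyone.

Finally, $B$ is EF1 and PO for the original utilities, because scaling preserves both properties.\qed
\end{proof}

\section{Submodular utilities}\label{sec:sub}

The package argument also works without additivity. In this section, each $u_a:2^{[m]}\to\mathbb{R}$ satisfies $u_a(\emptyset)=0$ and is \emph{submodular}, that is, $u_a(S)+u_a(S')\geq u_a(S\cup S')+u_a(S\cap S')$. It need not be monotone or non-negative, so an item may be a good in one bundle and a bad in another.

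EF1 and PO are incompatible already for monotone submodular utilities \cite{ms}. In that setting, the Nash rule satisfies the following relaxation \cite{ckmpsw}.

\begin{definition}[MEF1]
An allocation $A$ is \emph{marginally EF1 (MEF1)} if, for all distinct agents $a$ and $b$, there is $O\subseteq A_b$ with $|O|\leq 1$ such that
\[
u_a(A_a)\geq u_a\big(A_a\cup(A_b\setminus O)\big)-u_a(A_a).
\]
\end{definition}

\begin{theorem}\label{thm:sub}
With submodular utilities, if an IR allocation exists, then every LFN allocation is IR, MEF1 and PO.
\end{theorem}

\begin{proof}
An LFN allocation $A$ is IR because its total loss is zero, and PO by Lemma~\ref{lem:move}. Fix $a\neq b$, and define $x$ and $y$ as before Lemma~\ref{lem:move}. For disjoint $S,S'\subseteq A_b$, submodularity gives
\begin{equation}\label{eq:sub}
x(S\cup S')\leq x(S)+x(S'),\qquad y(S\cup S')\geq y(S)+y(S').
\end{equation}
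If $u_b(A_b)=0$, then $y(A_b)=0$. So $x(A_b)\leq 0$ by Lemma~\ref{lem:move}(i), and we take $O=\emptyset$.

Otherwise, $y(A_b)>0$. Partition $A_b$ into as many sets $S_1,\ldots,S_k$ as possible, subject to $y(S_t)>0$ for every $t$. Number them so that $y(S_1)$ is largest.

We claim that some $o\in S_1$ has $x(S_1\setminus\{o\})\leq 0$. If $y(\{o\})>0$ for some $o\in S_1$, then $y(S_1\setminus\{o\})\leq 0$ by the maximality of $k$, and Lemma~\ref{lem:move}(i) gives the claim. If not, then Lemma~\ref{lem:move}(i) gives $x(\{o'\})\leq 0$ for all $o'\in S_1$, and any $o\in S_1$ works by (\ref{eq:sub}).

If $k=1$, we are done with $O=\{o\}$. Otherwise, let $\rho=\sum_{t\geq 2}y(S_t)>0$. By (\ref{eq:sub}), we have $u_b(A_b)\geq y(S_1)+\rho$. Thus, $u_b(A_b)-y(S_t)\geq\rho$ for every $t$. By (\ref{eq:sub}) and Lemma~\ref{lem:move}(ii),
\[
x(A_b\setminus\{o\})\leq x(S_1\setminus\{o\})+\sum_{t\geq 2}x(S_t)\leq\frac{u_a(A_a)}{\rho}\sum_{t\geq 2}y(S_t)=u_a(A_a).
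\]
So $O=\{o\}$ works in this case too.\qed
\end{proof}

\section{Future work}\label{sec:disc}

\subsection{Computation}

All of our constructions call an NP-hard optimization. We do not know whether an EF1 and PO allocation can be found in polynomial time when some agent values the whole manna non-negatively, or even when there is a single pure bad. By Example~\ref{exp:fpo}, such an algorithm cannot rely on fractional PO to certify efficiency.

\subsection{Larger domains}

Our existence results leave out the problems that have no IR allocation and at least $n+2$ pure bads that no scaling makes identical. We do not claim that the bound $n+1$ is tight. By Theorem~\ref{thm:general}, a further domain is covered whenever some scaling has an LFN allocation in which each agent with a loss satisfies (\ref{eq:test}) towards all others. It would be interesting to characterize the costs of pure bads for which this holds regardless of the other items.

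\section{Conclusion}\label{sec:concl}

We asked whether negative factors are the only reason why the Nash rule fails for indivisible mixed manna. With additive utilities they are: whenever individually rational allocations exist, the rule restricted to them is EF1 and PO. When losses are unavoidable, minimizing their sum first, with suitable scaling and tie-breaking, still gives EF1 and PO allocations if the pure bads are identical up to scaling or number at most $n+1$.

\end{document}
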